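# An Oscillation Penalty Can Replace A Priori Derivative Bounds in the Consistent Estimation of Elasticities

Claude

*Autonomous unpublished manuscript*

## Abstract

El Badawi, Gallant, and Souza showed that the Fourier flexible form estimates elasticities consistently when the indirect utility or cost function has four bounded derivatives and bounds on the first three are known. We assume instead that, on a bounded convex region, shares are well defined and the gradient is Hölder continuous of unknown order. The bounds are replaced by a penalty that measures size and the local oscillation of price effects. Take any objective function that converges uniformly on compact families to a continuous limit minimized by the truth. Let the number of Fourier terms grow at any rate, and let the penalty weight decline slowly enough. Then the fitted elasticities converge almost surely and locally uniformly on every open set where shares are identified, positive, and continuously differentiable. Elsewhere elasticities need not exist. A particular objective function achieves the same with no weight to choose and no limiting distribution for the regressors. It requires a known continuous reduced form, predetermined regressors, and independent errors whose common law lies in a known σ-compact family. Under the original sampling assumptions alone, no estimator is consistent for all smooth cost functions.

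## 1. Introduction and Main Results

Let $x$ be a $k$-vector whose first $N\ge2$ components are prices, divided by expenditure in the consumer's problem. Any remaining components are output or other covariates. Let $g(x)$ be the indirect utility function or the cost function, and write $\partial_i=\partial/\partial x_i$. Roy's identity and Shephard's lemma both give the shares¹

$$s_i(x|g)=\frac{x_i\,\partial_i g(x)}{\Lambda g(x)},\qquad \Lambda g(x)=\sum_{l=1}^N x_l\,\partial_l g(x).$$

The elasticities of substitution are

$$\sigma_{ij}=1-\frac{\delta_{ij}}{s_i}+\frac{x_j\,\partial_j s_i}{s_is_j}-\frac1{s_i}\sum_{l=1}^N x_l\,\partial_l s_i ,$$

where the last term vanishes for a cost function. Like $\sigma_{ij}$, price and income elasticities are continuous functions of $x$, $s$, and the Jacobian $Ds$ wherever shares are positive. It therefore suffices to estimate $s$ and $Ds$.

Throughout, $\mathcal X$ is an open convex set whose closure $\bar{\mathcal X}$ lies in $(0,2\pi)^k$. The true function is $g^*$, and $s^*=s(\cdot|g^*)$. The Fourier flexible form of degree $K$ (Gallant, 1981) is taken to be the space $\mathcal F_K$ spanned by the quadratic polynomials and by $\cos(\kappa'x)$ and $\sin(\kappa'x)$ for integer vectors $\kappa$ with $\sum|\kappa_i|\le K$. The degree $K_n$ used at sample size $n$ may depend on the data in any way, so long as $K_n\to\infty$ almost surely.

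El Badawi, Gallant, and Souza (1982), hereafter EGS, prove that elasticities computed from this form are uniformly strongly consistent. Their Assumptions 1 and 2 require independent, identically distributed errors, and averages over errors and regressors that converge to integrals against a product measure. Their Assumption 3 requires four bounded derivatives of $g^*$. It also requires a known upper bound on the derivatives through order three and a known lower bound on the price derivatives. The fit is constrained by these bounds, and shares must be identified on all of $\mathcal X$.

Gallant and Nychka (1987) and Newey and Powell (2003) extended this compactness argument; Freyberger and Masten (2019) survey it. Chen and Pouzo (2012) replace known bounds by a penalty with compact sublevel sets. The truth must then lie in a countable union of sets that are compact in the norm of convergence. For uniform convergence of second derivatives, such a union is a meager subset of $C^2$. Their other results use a convex penalty in a reflexive space, or restrict the sieve approximation error relative to the degree of ill-posedness.

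Uniform rates are known for regression, instrumental regression, and related M-estimators (Chen and Christensen, 2018; Chen, Christensen, and Kankanala, 2025; Cattaneo, Feng, and Shigida, 2025; Peng, 2026). They require a regular design and smoothness beyond the derivative being estimated. In an additive regression one can also average the data locally, even without ergodicity (Delattre and Gaïffas, 2011). That device is unavailable for a general objective function or reduced form, which is the setting of EGS and of this paper.

We replace Assumption 3 by a condition that involves no known constant and need not involve second derivatives. Fix $m\in\{1,2\}$; the case of main interest is $m=1$. Put $\omega(\delta)=1/\ln(e+1/\delta)$ and

$$\|g\|_m=\max_{|\lambda|\le m}\sup_{\bar{\mathcal X}}|D^\lambda g|,\qquad [g]_m=\max_{|\lambda|=m}\sup_{x\ne z}\frac{|D^\lambda g(x)-D^\lambda g(z)|}{\omega(|x-z|)},$$

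$$B(g)=1+\|g\|_m+[g]_m+\sup_{\bar{\mathcal X}}\frac1{|\Lambda g|}.$$

Let $\mathcal G=\{g\in C^m(\bar{\mathcal X}):B(g)<\infty\}$. Give $\mathcal G_b=\{g\in\mathcal G:B(g)\le b\}$ the metric $\|\cdot\|_m$.

**Assumption A.** $g^*\in\mathcal G$.

With $m=1$ this holds whenever $\Lambda g^*$ does not vanish on $\bar{\mathcal X}$ and the gradient of $g^*$ is Hölder continuous of some order. Demand may have kinks, corners, and unbounded price effects.

To define the penalty, let $O(x,r)=\{z\in\mathcal X:|z-x|<r\}$ and let $\iota_j$ be the $j$th unit vector. For $\alpha=(i,j,\pm)$, with $i\le N$ and $j\le k$, put

$$H_\alpha(x,r|g)=\sup\Big\{\pm\frac{s_i(z+h\iota_j|g)-s_i(z|g)}{h}:\ h>0,\ \ z,\,z+h\iota_j\in O(x,r)\Big\}.$$

Let $H=\sum_\alpha H_\alpha\in[0,\infty]$. For smooth $g$, this is the sum of the oscillations over $O(x,r)$ of the entries of $Ds$. With $\arctan\infty=\pi/2$, the penalty is

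$$J(g)=B(g)+V(g),\qquad V(g)=\int_{\mathcal X}\int_0^1\arctan H(x,r|g)\,dr\,dx .$$

Since $V$ is bounded, it excludes no member of $\mathcal G$.

Given a measure of lack of fit $q_n(g)$, **let $\hat g_n$ minimize $q_n+J$ over $\mathcal F_{K_n}\cap\mathcal G$ to within $1/n$**, and put $\hat s_n=s(\cdot|\hat g_n)$.

At points where $Ds^*$ exists but may be discontinuous, we average the fit locally. Fix a smooth probability density $\eta$ with compact support in $\mathcal X$, write $D\eta$ for its row of partial derivatives, and put

$$D_h(x|g)=-\frac1h\int s(x+h(z-x)|g)\,D\eta(z)\,dz,$$

$$\mathcal C_n=\{g\in\mathcal G:\ q_n(g)+J(g)\le q_n(\hat g_n)+J(\hat g_n)+1\}.$$

Let $h_n(x)$ be the smallest $h\in\{1,\frac12,\dots,\frac1n\}$ such that

$$|D_h(x|g)-D_h(x|\hat g_n)|\le h\quad\text{for all }g\in\mathcal C_n,\tag{1}$$

with $h_n(x)=1$ if there is none. Put $\tilde D_n(x)=D_{h_n(x)}(x|\hat g_n)$.

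**Definition.** The estimator *recovers the elasticities* on a relatively open set $U\subset\bar{\mathcal X}$ if the following hold.

(a) $\hat s_n\to s^*$ uniformly on $U$.

(b) $D\hat s_n\to Ds^*$ uniformly on compact subsets of any relatively open part of $U$ on which $s^*$ is continuously differentiable. More generally, suppose $s^*$ is Lipschitz near $x\in U$ and $x_n\to x$ in $\bar{\mathcal X}$. Then the lower and upper limits of $\partial_j\hat s_{n,i}(x_n)$ lie between the essential lower and upper limits of $\partial_js_i^*$ at $x$.

(c) $\tilde D_n(x)\to Ds^*(x)$ at every $x\in U$ at which $s^*$ is differentiable.

The second part of (b) says that the Fourier fit has no Gibbs overshoot at a kink in demand.

Our first result allows a general sample objective function $Q_n$.

**Convergence Condition.** $Q_n\ge0$ on $\mathcal G$. Almost surely $Q_n\to\bar Q$ uniformly on each $\mathcal G_b$. The limit $\bar Q$ is nonrandom, is continuous on each $\mathcal G_b$, and is minimized over $\mathcal G$ at $g^*$. The quantities

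$$d_n(b)=\sup_{g\in\mathcal G_b}|Q_n(g)-Q_n(g^*)-\bar Q(g)+\bar Q(g^*)|$$

are measurable.

**Theorem 1.** *Let Assumption A and the Convergence Condition hold, and take $q_n=Q_n/\tau_n$. There is a nonrandom sequence $\tau^0_n\downarrow0$, depending on the data generating process, the objective function, and the rule $K_n$, with the following property. If $\tau_n^0\le\tau_n\to0$, then almost surely the estimator recovers the elasticities on every relatively open $U$ on which all minimizers of $\bar Q$ have the same shares.*

*Suppose also that $\bar Q$ is Hölder continuous on each $\mathcal G_b$, and that $d_n(b)\le Cb^{1/\gamma}(\ln n)^{-\gamma}$ for all $b\ge1$ and $n\ge2$, where $\gamma>0$ and $C$ is almost surely finite. Then the conclusion holds with $\tau_n=1/\ln\ln(16+\min\{n,K_n\})$.*

With $m=2$, the sets $\mathcal G_b$ are families on which the Identification Condition of EGS postulates uniform convergence, and that condition permits $U=\bar{\mathcal X}$.² Their conclusion then follows with Hölder continuous second derivatives and no known bounds. For methods such as least squares, which involve the shares but not their derivatives, one may take $m=1$. Section 3 verifies the explicit choice of $\tau_n$ for least squares under random sampling with an arbitrary design.

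Our second result dispenses with $\tau_n$ and with Assumption 2 of EGS.

**Assumption B.** One observes $(y_t,w_t)$, where $y_t=Y(e_t,w_t,g^*)\in\mathbb R^M$ and the regressors or instruments $w_t$ lie in a compact Euclidean set $\mathcal W$.

1. For some filtration $(\mathcal I_t)$, $w_t$ is $\mathcal I_{t-1}$-measurable. The error $e_t$ is $\mathcal I_t$-measurable, is independent of $\mathcal I_{t-1}$, and has law $P^*$ on a closed Euclidean set $\mathcal E$.
2. The function $Y$ is known and is continuous on each $\mathcal E\times\mathcal W\times\mathcal G_b$.
3. $P^*$ belongs to a known family $\mathcal P$. There is a known function $\psi:\mathcal P\to[0,\infty)$ whose sublevel sets $\mathcal P_b=\{\psi\le b\}$ are weakly compact.

For example, $\mathcal P$ may consist of all laws with mean zero and finite variance, with $\psi$ the second moment. The regressors may respond to past data in any way.

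Let $(W_l,f_l)$, $l\ge1$, list all pairs consisting of an open ball with rational center and radius and a function $\cos(u'y)$ or $\sin(u'y)$ with $u$ rational. Put

$$\bar f_l(w,g,P)=\int f_l(Y(e,w,g))\,dP(e).$$

Let $Z_{l\nu}(g,P)$ be the average of $f_l(y_t)-\bar f_l(w_t,g,P)$ over the first $\nu$ dates at which $w_t\in W_l$.

Put $\delta(K)=(\ln(K+1))^{-1/2}$. Let $L(K)$ be the largest positive integer $L\le K$ such that

$$|\bar f_l(w,g,P)-\bar f_l(w,g',P)|\le1/L\tag{2}$$

whenever $l\le L$, $w\in\mathcal W$, $P\in\mathcal P_L$, $g,g'\in\mathcal G_L$, and $\|g-g'\|_m\le\delta(K)$. If there is none, let $L(K)=1$. This function depends only on the known model. With $L_n=L(K_n)$, define

$$c_n(g,P)=\max_{l,\nu}\frac{\min\{\nu,L_n\}^{1/4}}{l}\,|Z_{l\nu}(g,P)| .$$

The maximum is over $l\le L_n$ and those $\nu$ for which $W_l$ has been visited at least $\nu$ times by date $n$. An empty maximum is zero. Criteria built from local sums of residuals are familiar from Davies and Kovac (2001).

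**Theorem 2.** *Let Assumptions A and B hold, and take $q_n(g)=\inf_{P\in\mathcal P}[c_n(g,P)+\psi(P)]$. Let $\mathcal W_\infty$ be the set of subsequential limits of $(w_t)$. Call $g\in\mathcal G$ equivalent to $g^*$ if there is a $P\in\mathcal P$ such that, for every $w\in\mathcal W_\infty$, the law of $Y(e,w,g)$ under $P$ equals that of $Y(e,w,g^*)$ under $P^*$. Almost surely, the estimator recovers the elasticities on every relatively open $U$ on which all functions equivalent to $g^*$ have the same shares.*

This identification requirement cannot in general be weakened. If $(w_t)$ is a fixed sequence lying in $\mathcal W_\infty$, equivalent functions generate data with the same law. In the additive model $y_t=s(x_t|g^*)+e_t$, with $w_t=x_t$ and the family $\mathcal P$ of the example, it suffices that the $x_t$ be dense in $U$. They may visit $U$ with limiting frequency zero.

Theorem 1 lets the weight depend on the process, and Theorem 2 assumes predetermined regressors. Some such qualification is unavoidable. Take $N=k=2$, $\ell=\ln(x_1/x_2)$, and $\mathcal X=\{x:|\ell|<\frac12,\ 1<x_2<2\}$. Let $\mu$ be the law under which $\ell$ and $x_2$ are independent and uniform, and let $y_t=s_1(x_t|g^*)+e_t$.

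**Theorem 3.** *Let $\hat\sigma_n$ be any estimator of $\sigma_{12}$ at $(\frac32,\frac32)$. Suppose that it is consistent in probability whenever $g^*$ is a real analytic, concave cost function with positive shares and the pairs $(x_t,e_t)$ are a random sample, with $x_t\sim\mu$ independent of $e_t$ and with $e_t$ of mean zero and finite variance. Then $\hat\sigma_n$ is inconsistent for $g^*=\sqrt{x_1x_2}$ under some process that satisfies Assumptions 1 and 2 of EGS and has errors of mean zero and finite variance.*

Thus the prior information used by EGS cannot simply be dropped under their sampling assumptions. We make no claim about rates of convergence or the cost of computing $\hat g_n$. The remaining sections contain the proofs.

## 2. Structure of the Penalty

By the Arzelà–Ascoli theorem each $\mathcal G_b$ is compact, and $B$ is lower semicontinuous. When $m=1$ this compactness controls the shares but not their derivatives. We recover the derivatives from a further fact: along convergent subsequences of minimizers, the *value* of the penalty converges too.

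Upgrading weak convergence through convergence of a norm is an idea of Kadec (1958), and norms built from moduli of continuity are a classical instance. Gaponenko (1978) and Leonov (1980) regularize deterministic inverse problems with continuous and discontinuous solutions. Integrated local oscillations are the averaged moduli of Sendov and Popov (1988), and Peng (2026) uses a local oscillation penalty in neural network regression.

Two features of $V$ matter here. It is bounded and local, so irregularity or lack of identification in one region does not spoil another. It also depends only on the shares. The estimates may approach an unknown transformation of $g^*$ that has no second derivatives, even when $g^*$ is smooth.

We record some elementary properties. Each $H_\alpha$ is nondecreasing in $r$ and lower semicontinuous in $(x,r)$, hence measurable. As a supremum of difference quotients, it is lower semicontinuous under uniform convergence of shares. Because $O(x,r)$ is open and convex, $H(x,r|g)$ is finite exactly when $s(\cdot|g)$ is Lipschitz on $O(x,r)$. In that case $H_\alpha$ is the essential supremum of $\pm\partial_js_i$ there.

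**Lemma 1.** *Let $g_n,g\in\mathcal G$ with $\|g_n-g\|_m\to0$. Then $\liminf V(g_n)\ge V(g)$. Suppose further that $V(g_n)\to V(g)$, that $g_n\in C^2(\bar{\mathcal X})$, that $x_n\to x$ in $\bar{\mathcal X}$, and that $s(\cdot|g)$ is Lipschitz near $x$. Then for each $\alpha=(i,j,\pm)$,*

$$\limsup_n\ \pm\partial_js_i(x_n|g_n)\le\lim_{\rho\downarrow0}H_\alpha(x,\rho|g).$$

*Proof.* Put $u_n=\arctan H(\cdot|g_n)$ and $u=\arctan H(\cdot|g)$. The shares converge uniformly, so $\liminf u_n\ge u$ pointwise. Fatou's lemma gives the first claim.

If $V(g_n)\to V(g)$, bounded convergence gives

$$\int|u_n-u|=\int(u_n-u)+2\int(u-u_n)_+\to0 .$$

Pass to a subsequence that attains the upper limit in question, and then to one along which $u_n\to u$ almost everywhere.

Take $\rho<1$ so small that $H(x,\rho|g)<\infty$. The pairs $(z,r)$ with $z\in O(x,\rho/4)$ and $\rho/2<r<3\rho/4$ form a set of positive measure. Choose one at which $u_n\to u$. Since $O(z,r)\subset O(x,\rho)$,

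$$\sum_\alpha H_\alpha(z,r|g_n)\to\sum_\alpha H_\alpha(z,r|g)<\infty .$$

Each summand is lower semicontinuous, so each summand converges. For large $n$ the point $x_n$ lies in the closure of $O(z,r)$, whence

$$\pm\partial_js_i(x_n|g_n)\le H_\alpha(z,r|g_n)\to H_\alpha(z,r|g)\le H_\alpha(x,\rho|g).$$

Let $\rho\downarrow0$. ∎

Next we show that the Fourier form can approximate any member of $\mathcal G$ together with its penalty.

**Lemma 2.** *For each $g\in\mathcal G$ there are $T_Kg\in\mathcal F_K$ such that $T_Kg\in\mathcal G$ for large $K$, $\|T_Kg-g\|_m=O(1/\ln K)$, and $J(T_Kg)\to J(g)$.*

*Proof.* Put $\varepsilon=K^{-1/2}$ and $x_z=(1-\varepsilon)x+\varepsilon z$. For $u$ continuous on $\bar{\mathcal X}$ and extended by zero, define

$$Su(x)=\int u(x_z)\eta(z)\,dz .$$

If $x\in\bar{\mathcal X}$ and $z\in\operatorname{supp}\eta$, then $x_z\in\mathcal X$ by convexity. A change of variables shows that $Su$ is smooth on $\mathbb R^k$, with derivatives of order $p$ of size $O(\varepsilon^{-p})$. It also shows that, for smooth $\phi$ supported in $\operatorname{supp}\eta$,

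$$\frac{\partial}{\partial x_j}\int u(x_z)\phi(z)\,dz=-\frac{1-\varepsilon}{\varepsilon}\int[u(x_z)-u(x)]\,\partial_j\phi(z)\,dz=o(1/\varepsilon)\tag{3}$$

uniformly on $\bar{\mathcal X}$. Here we used $\int\partial_j\phi=0$ and the uniform continuity of $u$.

*The approximation.* For large $K$, $Sg$ has compact support in $(0,2\pi)^k$. Let $T_Kg$ be its Fourier sum of degree $K$. The coefficient at frequency $\kappa\ne0$ is $O(\varepsilon^{-p}|\kappa|^{-p})$ for every $p$. Taking $p=2(m+k+2)$ gives

$$\|T_Kg-Sg\|_{m+1}=O(K^{m+1+k-p/2})=O(1/K).\tag{4}$$

Since $\delta/\omega(\delta)$ is bounded on bounded intervals, also $[T_Kg-Sg]_m=O(1/K)$.

On $\bar{\mathcal X}$ we have $D^\lambda Sg=(1-\varepsilon)^{|\lambda|}SD^\lambda g$ for $|\lambda|\le m$. Hence $[Sg]_m\le[g]_m$ and $\|Sg-g\|_m=O(1/\ln K)$. It follows that $\|T_Kg-g\|_m=O(1/\ln K)$ and $\limsup B(T_Kg)\le B(g)$. By lower semicontinuity of $B$ and $V$, it remains to show that $\limsup V(T_Kg)\le V(g)$.

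*The shares of the approximation.* Write $\beta=\Lambda g$, $s=s(\cdot|g)$, and $s^K=s(\cdot|T_Kg)$. Then $x_i\partial_ig=\beta s_i$, and direct calculation gives

$$x_i\,\partial_iSg(x)-S(\beta s_i)(x)=-\varepsilon\int(\partial_ig)(x_z)\,z_i\eta(z)\,dz .$$

By (3) and (4), therefore,

$$x_i\,\partial_iT_Kg=S(\beta s_i)+R_i,\qquad\Lambda T_Kg=S\beta+R_0,\tag{5}$$

where the remainders are $O(\varepsilon)$ and their first derivatives are $o(1)$, uniformly on $\bar{\mathcal X}$. This is a commutator estimate of Friedrichs type.

Now suppose that $H(x_0,r'|g)<\infty$ and $r<r'$. All the estimates that follow are uniform over $x\in O(x_0,r)$. For small $\varepsilon$ the points $x_z$ lie in $O(x_0,r')$, so $s(x_z)-s(x)=O(\varepsilon)$. By (5),

$$(s_i^K-s_i)\,\Lambda T_Kg=\int\beta(x_z)[s_i(x_z)-s_i(x)]\eta(z)\,dz+O(\varepsilon)=O(\varepsilon).$$

Thus $s^K-s=O(\varepsilon)$, while $\partial_jS\beta=o(1/\varepsilon)$ by (3). Differentiating the identity $s_i^K\Lambda T_Kg=x_i\partial_iT_Kg$ now yields

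$$\begin{aligned}
\Lambda T_Kg\cdot\partial_js_i^K&=\partial_jS(\beta s_i)-s_i\,\partial_jS\beta+o(1)\\
&=-\frac{1-\varepsilon}{\varepsilon}\int\beta(x_z)[s_i(x_z)-s_i(x)]\,\partial_j\eta(z)\,dz+o(1)\\
&=\beta(x)\,\partial_jSs_i(x)+o(1).
\end{aligned}$$

The last step uses $[\beta(x_z)-\beta(x)][s_i(x_z)-s_i(x)]=o(\varepsilon)$.

Since $s_i$ is Lipschitz on $O(x_0,r')$, the derivative $\partial_jSs_i(x)$ is $1-\varepsilon$ times an average of $\partial_js_i$ against a density on that set. Also $\Lambda T_Kg\to\beta$ uniformly, and $\beta$ is bounded away from zero. Consequently, for each $\alpha$,

$$\limsup_KH_\alpha(x_0,r|T_Kg)\le H_\alpha(x_0,r'|g).$$

*The penalty.* We have shown that

$$\limsup_K\arctan H(x_0,r|T_Kg)\le\arctan H(x_0,r'|g)\quad\text{for all }r'>r,$$

the inequality being trivial when $H(x_0,r'|g)=\infty$. For each $x_0$, the right side is monotone in $r'$. It therefore tends to $\arctan H(x_0,r|g)$ as $r'\downarrow r$, except at countably many $r$. Fatou's lemma for bounded functions gives $\limsup V(T_Kg)\le V(g)$. ∎

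## 3. Strong Consistency

Theorems 1 and 2 both follow from one deterministic lemma. Its first step is the standard argument for the convergence of minimizers under Γ-convergence (Dal Maso, 1993).

**Lemma 3.** *Fix a realization with $K_n\to\infty$. Let $q:\mathcal G\to[0,\infty]$ satisfy $q(g^*)<\infty$, and suppose that:*

*(i) $q_n\ge-B/2$ on $\mathcal G$ for all large $n$;*

*(ii) $\liminf q_n(g_n)\ge q(g)$ along any subsequence on which $g_n\to g$ within some $\mathcal G_b$;*

*(iii) if $q(g)<\infty$, then $\limsup q_n(g)\le q(g)$ and $\limsup q_n(T_{K_n}g)\le q(g)$.*

*Then the estimator recovers the elasticities on every relatively open $U$ on which all $g$ with $q(g)<\infty$ have the same shares.*

*Proof.* Put $v=\inf_{\mathcal G}(q+J)<\infty$ and $v_n=q_n(\hat g_n)+J(\hat g_n)$. By (iii) and Lemma 2, $\limsup v_n\le v$. By (i), the sets $\mathcal C_n$, which contain $\hat g_n$, eventually lie in one compact set $\mathcal G_b$. By (ii), every limit point of a sequence $g_n\in\mathcal C_n$ has finite $q$, and so has shares $s^*$ on $U$. Therefore

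$$\sup_{g\in\mathcal C_n}\sup_{x\in U}|s(x|g)-s^*(x)|\to0,\tag{6}$$

which proves (a).

Any subsequence of $(\hat g_n)$ has a further subsequence converging to some $g^\circ\in\mathcal G_b$. Along it,

$$\begin{aligned}
v&\le q(g^\circ)+B(g^\circ)+V(g^\circ)\\
&\le\liminf q_n(\hat g_n)+\liminf B(\hat g_n)+\liminf V(\hat g_n)\\
&\le\liminf v_n\le\limsup v_n\le v .
\end{aligned}$$

Hence $v_n\to v$, the function $g^\circ$ minimizes $q+J$, and along this subsequence

$$\limsup V(\hat g_n)\le v-q(g^\circ)-B(g^\circ)=V(g^\circ).$$

Lemma 1 therefore applies. Since $s(\cdot|g^\circ)=s^*$ on $U$, it gives the second assertion of (b) along the further subsequence. The original subsequence was arbitrary, so the assertion holds for the whole sequence. Where $s^*$ is continuously differentiable, it says that $D\hat s_n(x_n)\to Ds^*(x)$ whenever $x_n\to x$. This implies uniform convergence on compact sets, and (b) is proved.

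For (c), fix one minimizer $g^\circ$ as above. By (iii) and $v_n\to v$, we have $g^\circ\in\mathcal C_n$ for all large $n$. Let $x\in U$. For each sufficiently small fixed $h=1/i$, the points $x+h(z-x)$ with $z\in\operatorname{supp}\eta$ lie in $U$. By (6), this $h$ eventually satisfies (1). Thus $h_n(x)\to0$, and for large $n$

$$|\tilde D_n(x)-D_{h_n(x)}(x|g^*)|=|\tilde D_n(x)-D_{h_n(x)}(x|g^\circ)|\le h_n(x).$$

If $s^*$ is differentiable at $x$, then $D_h(x|g^*)\to Ds^*(x)$ as $h\to0$, because $\int D\eta=0$ and $\int(z-x)D\eta(z)\,dz=-I$. ∎

**Proof of Theorem 1.** Subtracting a constant from $q_n$ changes neither $\hat g_n$ nor $\mathcal C_n$. We may therefore take $q_n=[Q_n-Q_n(g^*)]/\tau_n$. Let $q$ be zero on the minimizers of $\bar Q$ and infinite elsewhere. For integers $b\ge1$, with empty suprema equal to zero, put

$$u_n(b)=\sup\{|\bar Q(g)-\bar Q(g')|:\ g,g'\in\mathcal G_b,\ \|g-g'\|_m\le\delta(K_n)\},$$

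$$\rho_n=\inf_b\max\{d_n(b),\,Q_n(g^*)/b\}.$$

Each of $d_n(b)$, $u_n(b)$, and $\rho_n$ tends to zero almost surely. We claim that Lemma 3 applies whenever $\tau_n\to0$ and

$$\rho_n+d_n(b)+u_n(b)=o(\tau_n)\quad\text{for every }b.\tag{7}$$

If $g\in\mathcal G_b$, then $Q_n(g^*)-Q_n(g)\le d_n(b)$, because $g^*$ minimizes $\bar Q$. If $g\notin\mathcal G_b$, the same difference is at most $Q_n(g^*)\le B(g)Q_n(g^*)/b$. Hence $q_n\ge-(\rho_n/\tau_n)B$. This gives (i), and it gives (ii) when $q(g)=0$.

If $q(g)=\infty$ and $g_n\to g$ in $\mathcal G_b$, then $Q_n(g_n)-Q_n(g^*)$ has a positive limit, so $q_n(g_n)\to\infty$. This completes (ii).

If $q(g)=0$, then by Lemma 2 the functions $g$ and $T_{K_n}g$ eventually lie in one $\mathcal G_b$, at distance at most $\delta(K_n)$. At both of them, $q_n\le[d_n(b)+u_n(b)]/\tau_n\to0$. This is (iii), and the claim is proved.

To construct $\tau^0_n$, list the countably many sequences in (7) as $X_{n1},X_{n2},\dots$ and put $X_n=\sum_i2^{-i}\min\{1,X_{ni}\}$. Then $X_n\to0$ almost surely. Choose increasing $n_j$ with

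$$\Pr\Big(\sup_{n\ge n_j}X_n>4^{-j}\Big)<2^{-j}.$$

Let $\tau_n^0=2^{-j}$ for $n_j\le n<n_{j+1}$, and $\tau^0_n=1$ before $n_1$. By the Borel–Cantelli lemma, $X_n=o(\tau_n^0)$ almost surely, which gives (7).

Under the additional hypotheses, take $b=\lceil(\ln n)^{\gamma^2/2}\rceil$ in the definition of $\rho_n$. Then $\rho_n$ and each $d_n(b)$ are of the order of a negative power of $\ln n$. Each $u_n(b)$ is of the order of a negative power of $\ln K_n$. So (7) holds for the stated $\tau_n$. ∎

**Least squares.** Let $y_t=s(x_t|g^*)+e_t$, where the $(x_t,e_t)$ are a random sample with $E(e_t|x_t)=0$ and $E|e_t|^2<\infty$. Let $Q_n$ be the mean squared residual, and write $\Delta=s(\cdot|g)-s^*$. Then

$$Q_n(g)-Q_n(g^*)=\frac1n\sum_t\big(|\Delta(x_t)|^2-2e_t'\Delta(x_t)\big).$$

The limit $\bar Q(g)=E|e_t|^2+E|\Delta(x_t)|^2$ is Lipschitz on each $\mathcal G_b$. On that set, $|\Delta|\le Cb^2$ and $\Delta$ has modulus of continuity $Cb^4\omega$.

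For $2^j\le n<2^{j+1}$, use one partition of $\bar{\mathcal X}$ into $O(2^{j/8})$ cells of diameter $O(2^{-j/(8k)})$. Replacing $\Delta$ by a step function on these cells changes the centered criterion by $O(b^6/\ln n)$ almost surely. What remains is at most

$$Cb^4\sum_{\text{cells }A}\Big(\Big|\frac1n\sum_t[1_A(x_t)-\Pr(x_t\in A)]\Big|+\Big|\frac1n\sum_te_t1_A(x_t)\Big|\Big).$$

By Doob's inequality, the maximum of this sum over the block of $n$ has expectation $O(2^{-3j/8})$. By Markov's inequality and the Borel–Cantelli lemma, the sum is $O(n^{-1/4})$ almost surely. Thus the second part of Theorem 1 applies with $\gamma=1/6$, on every relatively open subset of the support of $x_t$.

**Proof of Theorem 2.** Each $\bar f_l$ is continuous on the compact set $\mathcal W\times\mathcal G_b\times\mathcal P_b$. Indeed, along a convergent sequence of arguments the bounded integrands converge uniformly on compact sets of $e$, and the laws are tight. Uniform continuity then shows that $L(K)\to\infty$, so $L_n\to\infty$ almost surely. Define

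$$c(g,P)=\sup_{l,\nu}\frac{\nu^{1/4}}{l}|Z_{l\nu}(g,P)|,\qquad q(g)=\inf_{P\in\mathcal P}[c(g,P)+\psi(P)].$$

The supremum is over all $(l,\nu)$ for which $W_l$ is ever visited $\nu$ times.

We first show that $c(g^*,P^*)<\infty$ almost surely. Fix $l$, let $\nu_n$ count the visits to $W_l$ through date $n$, and put

$$M_n=\sum_{t\le n}1\{w_t\in W_l\}\,[f_l(y_t)-\bar f_l(w_t,g^*,P^*)].$$

Given $\mathcal I_{t-1}$, the bracket has mean zero and ranges over an interval of length two. By Hoeffding's lemma, $\exp(\theta M_n-\theta^2\nu_n/2)$ is a nonnegative supermartingale. The maximal inequality with $\theta=\pm a$ gives

$$\Pr\big(W_l\text{ is visited }\nu\text{ times and }|Z_{l\nu}(g^*,P^*)|>a\big)\le2e^{-\nu a^2/2}.$$

Hence

$$\Pr(c(g^*,P^*)>C)\le2\sum_{l,\nu}\exp(-C^2l^2\sqrt\nu/2),$$

which tends to zero as $C\to\infty$. Fix a realization with $c(g^*,P^*)<\infty$ and $K_n\to\infty$. We check the hypotheses of Lemma 3.

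Condition (i) holds because $q_n\ge0$.

For (ii), we may pass to a subsequence on which $q_n(g_n)$ tends to its lower limit, and assume that this limit is finite. Choose $P_n$ attaining the infimum in $q_n(g_n)$ to within $1/n$. Then $\psi(P_n)$ is bounded. Along a further subsequence, $P_n\to P\in\mathcal P$ with $\psi(P)\le\liminf\psi(P_n)$. Each term of $c$ eventually appears in $c_n$ with the same weight, and it is continuous in $(g,P)$ on the compact sets concerned. Thus $\liminf c_n(g_n,P_n)\ge c(g,P)$, which proves (ii).

For (iii), fix $g$ and $P$. Clearly $c_n(g,P)\le c(g,P)$. By Lemma 2, for large $n$ both $g$ and $T_{K_n}g$ lie in $\mathcal G_{L_n}$, at distance at most $\delta(K_n)$, and $P\in\mathcal P_{L_n}$. So (2) gives

$$c_n(T_{K_n}g,P)\le c(g,P)+L_n^{-3/4}.$$

Add $\psi(P)$, take upper limits, and minimize over $P$.

It remains to show that $q(g)<\infty$ makes $g$ equivalent to $g^*$. Take $P$ with $c(g,P)<\infty$, and suppose that the two laws differ at some $w\in\mathcal W_\infty$. Their characteristic functions then differ at a rational frequency. By continuity, there is an $l$ with $w\in W_l$ such that $\bar f_l(\cdot,g,P)-\bar f_l(\cdot,g^*,P^*)$ has one sign on $W_l\cap\mathcal W$ and absolute value at least some $a>0$ there. The ball $W_l$ is visited infinitely often. So for every $\nu$,

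$$a\le|Z_{l\nu}(g,P)-Z_{l\nu}(g^*,P^*)|\le l\nu^{-1/4}[c(g,P)+c(g^*,P^*)],$$

which is impossible. Lemma 3 completes the proof. ∎

## 4. Failure of Consistency Under Cesàro Sampling

We splice together long samples from different cost functions, as Morvai, Kulkarni, and Nobel (1999) do for regression from individual sequences. The additional difficulty is that the errors of the spliced process must be independent and identically distributed.

**Proof of Theorem 3.** Identify the range of $\ell$ with $\mathbb R/\mathbb Z$, up to a null set. For $j\ge1$ and $\varphi\in\mathbb R/\mathbb Z$, put

$$\Delta_j(v)=\frac{\sin(2\pi2^jv)}{16\pi\,2^j},\qquad g_{j\varphi}(x)=x_2\exp\Big(\frac\ell2+\int_0^\ell\Delta_j(v+\varphi)\,dv\Big).$$

This function is analytic and linear homogeneous. It has

$$s_1=\tfrac12+\Delta_j(\ell+\varphi),\qquad\sigma_{12}=1-\frac{\cos(2\pi2^j(\ell+\varphi))}{8s_1s_2}.$$

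Since $\frac18<s_1s_2\le\frac14$, the elasticity is positive, so $g_{j\varphi}$ is concave. Let $\sigma(j,\varphi)$ be the elasticity at $\ell=0$. If $\varphi$ is uniform, then $|\sigma(j,\varphi)-1|\ge\frac14$ with probability at least $\frac23$.

Take mutually independent variables as follows: $\zeta_t$ standard normal, $x_{2t}$ uniform on $(1,2)$, and $\xi_{tj}$ and $\Phi_j$ uniform on $\mathbb R/\mathbb Z$. Put

$$e_t=\zeta_t+\sum_{j\ge1}\Delta_j(\xi_{tj}),\qquad y_t=\tfrac12+e_t .$$

Say that date $t$ is in regime $j$ if its log price ratio is set to $\ell_t=\xi_{tj}-\Phi_j$.

Every nonrandom assignment of regimes produces data from $g^*=\sqrt{x_1x_2}$ with independent, identically distributed errors of mean zero and finite variance. Yet in regime $j$,

$$y_t=s_1(x_t|g_{j\Phi_j})+\zeta_t+\sum_{i\ne j}\Delta_i(\xi_{ti}).$$

Given the phases $(\Phi_i)$, the dates in regime $j$ therefore form a random sample from $g_{j\Phi_j}$, of the kind for which $\hat\sigma_n$ is consistent.

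We choose $0=n_0<n_1<\cdots$ inductively and use regime $j$ for $n_{j-1}<t\le n_j$. Given $n_{j-1}$, consider the process that stays in regime $j$ forever after that date. Conditionally on the phases, its observations are independent. Because of $\zeta_t$, an observation from any regime has a strictly positive density with respect to the product of $\mu$ and Lebesgue measure. Only finitely many dates lie outside regime $j$, so the conditional law of this process is absolutely continuous with respect to that of a sample drawn entirely from regime $j$.

It follows that $\hat\sigma_n-\sigma(j,\Phi_j)\to0$ in conditional probability, and hence in probability. Choose $n_j>n_{j-1}$ with

$$\Pr\big(|\hat\sigma_{n_j}-\sigma(j,\Phi_j)|>\tfrac18\big)<\tfrac16 .$$

The final process agrees with this one through date $n_j$. Hence $\Pr(|\hat\sigma_{n_j}-1|\ge\frac18)\ge\frac12$ for every $j$, although the true elasticity is one.

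Assumption 1 of EGS holds by construction. To verify Assumption 2, let $j(t)$ be the regime at date $t$. Form $\tilde e_t$ from $e_t$ by replacing $\xi_{t,j(t)}$ with an independent copy. The pairs $(\tilde e_t,x_t)$ are a random sample from $P\times\mu$, where $P$ is the law of $e_t$. Moreover $|e_t-\tilde e_t|\le2^{-j(t)}\to0$.

So almost surely the empirical law of $(e_t,x_t)$ converges weakly to $P\times\mu$, and the average of $1+e_t^2$ converges to its expectation. Averages of all continuous functions dominated by $1+e^2$ therefore converge to their integrals. This is Assumption 2 with dominating function $1+e^2$. ∎

## Footnotes

1. To impose linear homogeneity on a fitted cost function, divide cost and prices by one price and let $g$ be the normalized cost function. The shares of the other inputs are then $x_i\partial_ig/g$. The proofs of Theorems 1 and 2 hold with $\Lambda g=g$, the second identity in (5) being immediate from (4).

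2. The proof in EGS also uses continuity of the limiting objective function. Their Identification Condition implies that $g^*$ is a minimizer whenever that limit depends on $g$ only through the shares. Nonnegativity can be arranged by replacing $Q_n$ with $\exp Q_n$.

## References

Cattaneo, M. D., Y. Feng, and B. Shigida (2025), "Uniform Estimation and Inference for Nonparametric Partitioning-Based M-Estimators," arXiv:2409.05715.

Chen, X., and T. M. Christensen (2018), "Optimal Sup-Norm Rates and Uniform Inference on Nonlinear Functionals of Nonparametric IV Regression," *Quantitative Economics* 9, 39–84.

Chen, X., T. Christensen, and S. Kankanala (2025), "Adaptive Estimation and Uniform Confidence Bands for Nonparametric Structural Functions and Elasticities," *Review of Economic Studies* 92; arXiv:2107.11869.

Chen, X., and D. Pouzo (2012), "Estimation of Nonparametric Conditional Moment Models with Possibly Nonsmooth Generalized Residuals," *Econometrica* 80, 277–321.

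Dal Maso, G. (1993), *An Introduction to Γ-Convergence*. Boston: Birkhäuser.

Davies, P. L., and A. Kovac (2001), "Local Extremes, Runs, Strings and Multiresolution," *Annals of Statistics* 29, 1–65.

Delattre, S., and S. Gaïffas (2011), "Nonparametric Regression with Martingale Increment Errors," *Stochastic Processes and Their Applications* 121; arXiv:1010.6209.

El Badawi, I., A. R. Gallant, and G. Souza (1982), "An Elasticity Can Be Estimated Consistently Without A Priori Knowledge of Functional Form," Institute of Statistics Mimeograph Series No. 1396, North Carolina State University. Published in *Econometrica* 51 (1983), 1731–1752.

Freyberger, J., and M. A. Masten (2019), "A Practical Guide to Compact Infinite Dimensional Parameter Spaces," *Econometric Reviews* 38, 979–1006.

Gallant, A. R. (1981), "On the Bias in Flexible Functional Forms and an Essentially Unbiased Form: The Fourier Flexible Form," *Journal of Econometrics* 15, 211–245.

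Gallant, A. R., and D. W. Nychka (1987), "Semi-Nonparametric Maximum Likelihood Estimation," *Econometrica* 55, 363–390.

Gaponenko, Yu. L. (1978), "A Regularizer in the Space of Continuous Functions," *USSR Computational Mathematics and Mathematical Physics* 18(2), 83–87.

Kadec, M. I. (1958), "On Strong and Weak Convergence," *Doklady Akademii Nauk SSSR* 122, 13–16.

Leonov, A. S. (1980), "On the Regularization of Ill-Posed Problems with Discontinuous Solutions and an Application of This Methodology for the Solution of Some Nonlinear Equations," *Doklady Akademii Nauk SSSR* 250, 31–35.

Morvai, G., S. R. Kulkarni, and A. B. Nobel (1999), "Regression Estimation from an Individual Stable Sequence," *Statistics* 33, 99–118.

Newey, W. K., and J. L. Powell (2003), "Instrumental Variable Estimation of Nonparametric Models," *Econometrica* 71, 1565–1578.

Peng, J. (2026), "Sup-Norm Convergence Rates of Nonparametric Least Squares Estimators via Local Perturbations," arXiv:2612.09358.

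Sendov, B., and V. A. Popov (1988), *The Averaged Moduli of Smoothness*. Chichester: Wiley.
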